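\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=({\it\roman*})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lsl}{\mathfrak{L}^{\mathrm{Slack}}}
\newcommand{\Lsy}{\mathfrak{L}^{\mathrm{Sym}}}
\newcommand{\Lopt}{\mathfrak{L}^{*}}

\begin{document}
\title{Squared slack variables over symmetric cones\\ and the doubly exponential time of the gradient method}
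\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An augmented Lagrangian method can handle a symmetric cone constraint either by projecting on the cone or by adding a squared slack variable. We determine the worst-case cost of the second choice when the subproblem is solved by gradient flow. Consider strongly convex quadratic problems of dimension $d$ with affine conic constraints, where the data, the condition number and the inverse accuracy are polynomial in $d$. With projections the subproblem is solved in polynomial time, and the same holds with slack variables if the cone is an orthant. We show that over general symmetric cones the worst-case time with slack variables is $2^{2^{\Theta(d)}}$. The lower bound already holds for products of three-dimensional second order cones, from every well-scaled interior starting point. We also obtain doubly exponential lower bounds for small-step gradient descent in two other settings: the full-size Burer--Monteiro factorization of semidefinite least squares, started at the identity or at random, and classical squared slack variables for smooth convex programs.
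\end{abstract}

\section{Introduction}
This paper is about the cost of using squared slack variables to solve
\begin{equation}\label{P1}\tag{P1}
\begin{array}{ll}
\underset{x}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & g(x)\in\K,\quad x\in\R^p.
\end{array}
\end{equation}
Here $f$ is a strongly convex quadratic function, $g\colon\R^p\to\E$ is affine, and $\K=\{y\circ y\mid y\in\E\}$ is the symmetric cone of a Euclidean Jordan algebra $(\E,\circ)$. Orthants, second order cones, positive semidefinite cones and their products are the main examples.

Louren\c{c}o, Fukuda and Fukushima \cite{LFF18} studied, for general smooth data, the equality constrained reformulation
\begin{equation}\label{P2}\tag{P2}
\begin{array}{ll}
\underset{x,y}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & g(x)=y\circ y,\quad x\in\R^p,\ y\in\E.
\end{array}
\end{equation}
One of their aims was to carry algorithms and convergence theorems from nonlinear programming over to conic programming. After normalizing the multiplier and the penalty, the classical augmented Lagrangian of \eqref{P2} is
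\begin{equation}\label{eq:slack}
\Lsl(x,y)=f(x)+\tfrac12\norm{g(x)-y\circ y}^2 .
\end{equation}
Minimizing over $y$ gives the convex function
\begin{equation}\label{eq:sym}
\Lsy(x)=f(x)+\tfrac12\operatorname{dist}(g(x),\K)^2 .
\end{equation}
These two functions lead to Algorithms 1 and 2 of \cite{LFF18}, which have the same outer iterates when the subproblems are solved exactly. The practical value of \eqref{P2} therefore depends on how much harder \eqref{eq:slack} is to minimize than \eqref{eq:sym}. The appendix of \cite{LFF18} compares the two on three examples and leaves the matter open.

There are reasons to expect a small difference. Over semidefinite cones, every second order stationary point of \eqref{eq:slack} is a global minimum. This follows from Theorem 2.2 of Ding and Wright \cite{DW25}; see also Levin, Kileel and Boumal \cite{LKB}. Gradient descent almost never converges to a strict saddle \cite{Lee16}, and it leaves such points quickly if noise is added \cite{Jin17,BBJN18}. Over an orthant no noise is needed, because the gradient flow is a mirror descent flow \cite{AW20} and has error $O(1/t)$. For the related factorization $YY^\top$ of Burer and Monteiro \cite{BM03}, there are asymptotic global results without a rate, such as Theorem 3.3 of Chizat and Bach \cite{CB18}. Ding, Lu and Yang \cite{DLY25} ask whether gradient descent solves the factored subproblems quickly, and prove that it does so locally under regularity conditions.

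We show that the global worst case is very different, and we find its order. Let $d=p+\dim\E$, and let $T(d)$ be the longest time that the gradient flow of \eqref{eq:slack} can need when the data and the inverse accuracy are bounded by a fixed, sufficiently large power of $d$. Our main result, Theorem~\ref{theo:main}, says that
\[
2^{2^{cd}}\le T(d)\le 2^{2^{Cd}}
\]
for absolute constants $c,C>0$. On the same problems, gradient descent minimizes \eqref{eq:sym} in polynomially many steps. The upper bound holds for every symmetric cone. The lower bound uses only three-dimensional second order cones and small rational coefficients. It extends to discrete gradient descent on the Burer--Monteiro factorization, and to scalar slack variables for curved convex constraints.

The closest earlier result is that of Du, Jin, Lee, Jordan, Singh and P\'oczos \cite{Du17}. They construct a piecewise defined nonconvex function on which gradient descent needs exponential time to pass a chain of saddles. Our function is a quartic polynomial that comes from a convex problem, and the time is larger by a further exponential.

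The mechanism is as follows. We build an exponentially long curve of almost stationary points on which every $2\times2$ block of the slack has rank one. Near any point of the curve, some block has a negative multiplier, so its small eigenvalue grows. However, the signs alternate along the curve, and \emph{every} multiplier has positive trace on average. This is compatible with convexity because the Jordan frames rotate. The small eigenvalues then die out and the flow follows the curve, each turn taking a constant factor longer than the previous one.

Several ingredients have classical ancestors. Long valleys produced by angle doubling appear in Nesterov's Chebyshev--Rosenbrock function \cite{Ja13}. Coefficients oscillating in $\log t$ appear in Perron's examples \cite{Pe30}, and delayed loss of stability was studied by Neishtadt \cite{Ne87}. Multipliers that are functions of $x$ go back to Fletcher \cite{Fl70}.

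Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:upper} contains the upper bounds. We construct the hard problems in Section~\ref{sec:cons} and analyze the motion along the curve in Section~\ref{sec:dyn}. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prel}
\subsection{Euclidean Jordan algebras}
We refer to Faraut and Kor\'anyi \cite{FK94} for the following facts. Every $y\in\E$ has a spectral decomposition $y=\sum_i\sigma_i(y)c_i$. The eigenvalues $\sigma_i(y)$ are listed in decreasing order, the last being $\sigma_{\min}(y)$, and the $c_i$ are orthogonal primitive idempotents whose sum is the unit $e$. The trace and the determinant are the sum and the product of the eigenvalues. We use the inner product $\inner{y}{z}=\tr(y\circ z)$. Then $\norm{c_i}=1$, the cone $\K=\{y\mid\sigma_{\min}(y)\ge0\}$ is self-dual, and $L_y\colon w\mapsto y\circ w$ is self-adjoint with $\norm{L_y}\le\norm y$.

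\begin{lemma}\label{lem:det}
Let $S(t)\in\E$ be piecewise continuous. A solution of $\dot w=S\circ w$ that starts in $\operatorname{int}\K$ stays there and satisfies $\frac{d}{dt}\log\det w=\tr S$. A solution that starts in $\K$ stays in $\K$.
\end{lemma}
\begin{proof}
In $\operatorname{int}\K$ we have $\frac d{dt}\log\det w=\inner{w^{-1}}{S\circ w}=\inner{e}{S}$, so $\det w$ cannot reach zero. The last claim follows by continuity.
\end{proof}

Let $\Sy^2$ be the algebra of symmetric $2\times2$ matrices with $y\circ z=(yz+zy)/2$. It is isomorphic to the algebra of the three-dimensional second order cone. For $g=\sigma_1c_1+\sigma_2c_2\in\Sy^2$ with $\sigma_1>\sigma_2$, put $\Pi(g)=\sigma_1c_1$. At such a point $\frac12\sigma_2^2$ is smooth, its gradient is $g-\Pi(g)$, and
\begin{equation}\label{eq:hess}
\nabla^2(\tfrac12\sigma_2^2)\ \text{ has the eigenvalues }\ 0,\quad 1,\quad -\sigma_2/(\sigma_1-\sigma_2).
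\end{equation}
In particular, the derivative of $\Pi$ has norm at most $2$ on the set
\[
\Omega=\{g\in\Sy^2\mid \sigma_1(g)\ge1/20,\ \sigma_2(g)\le1/40\}.
\]

\subsection{The gradient methods}
Up to a constant, the augmented Lagrangian of \eqref{P2} with multiplier $\lambda$ and penalty $\rho$ is $\rho$ times \eqref{eq:slack} for the data $f/\rho$ and $g-\lambda/\rho$. So it is enough to study \eqref{eq:slack}. Define the convex function
\[
F(x,z)=f(x)+\tfrac12\norm{g(x)-z}^2 .
\]
Its minimum $\Lopt$ over $\R^p\times\K$ is also the minimum of $\Lsl$ and of $\Lsy$. Note that $\Lsl(x,y)\ge\Lsy(x)\ge f(x)$. The gradient flow of $\Lsl$ is
\begin{equation}\label{eq:flow}
\dot x=-\nabla_xF(x,y^2),\qquad \dot y=-2\,y\circ(y^2-g(x)).
\end{equation}
When $\E=(\Sy^2)^m$, we also consider the slack $Z=(Y_1Y_1^\top,\dots,Y_mY_m^\top)$ with $Y_i\in\R^{2\times2}$. A step of gradient descent of size $\alpha$ on $(x,Y)\mapsto F(x,Z)$ is
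\begin{equation}\label{eq:gd}
x\leftarrow x-\alpha\nabla_xF(x,Z),\qquad Y_i\leftarrow Y_i-2\alpha\,(Z_i-g_i(x))Y_i .
\end{equation}

We write $J$ for the Jacobian. The \emph{dimension} of \eqref{P1} is $d=p+\dim\E$.

\begin{definition}
Problem \eqref{P1} is \emph{$\Lambda$-bounded} if $\Lambda^{-1}I\preceq\nabla^2f\preceq\Lambda I$ and $\norm{\nabla f(0)}$, $\norm{g(0)}$ and $\norm{Jg}$ are at most $\Lambda$.
\end{definition}

For such a problem $\Lsy$ is $\Lambda^{-1}$-strongly convex and has a $(\Lambda+\Lambda^2)$-Lipschitz gradient. Hence gradient descent from the origin minimizes it to accuracy $1/\Lambda$ in $\Lambda^{O(1)}$ steps.

\subsection{A differential inequality}
\begin{lemma}\label{lem:gron}
Let $\psi$ be locally Lipschitz with $\dot\psi\le-b\psi+B/(1+t)$ for almost all $t\ge t_0$, where $t_0,B\ge0$ and $b>0$. Then
\[
\psi(t)\le\psi(t_0)\exp(-b(t-t_0))+B(b^{-1}+b^{-2})/(1+t).
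\]
\end{lemma}
\begin{proof}
Use Gronwall's inequality and $1/(1+s)\le(1+t-s)/(1+t)$ for $0\le s\le t$.
\end{proof}

\section{Upper bounds on the convergence time}\label{sec:upper}
In this section, \eqref{P1} is $\Lambda$-bounded with $\Lambda\ge d\ge2$. We start \eqref{eq:flow} with $\norm{x(0)}\le\Lambda$ and with the eigenvalues of $y(0)$ in $[1/\Lambda,\Lambda]$. Since $\Lsl$ decreases and $f$ is strongly convex, the trajectory lies in a ball of radius $\Lambda^{O(1)}$ about the origin. So does the minimizer $(x^*,z^*)$ of $F$ over $\R^p\times\K$.

For comparison, we first record the standard mirror descent bound, see \cite{AW20}.

\begin{proposition}\label{prop:orthant}
If $\K=\R^m_+$, then $\Lsl(x(t),y(t))-\Lopt\le\Lambda^{O(1)}/t$.
\end{proposition}
\begin{proof}
Put $z=y^2$ and $D=\frac12\norm{x-x^*}^2+\frac14\sum_i(z_i^*\log(z_i^*/z_i)-z_i^*+z_i)\ge0$. Since $\dot z_i=-4z_i\,\partial F/\partial z_i$, we have $\dot D=-\inner{\nabla F}{(x-x^*,z-z^*)}\le\Lopt-F$. Integrate and use that $F$ decreases.
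\end{proof}

For other cones we use a theorem of D'Acunto and Kurdyka \cite{DK21}. For polynomials of degree four it gives an absolute constant $C$ such that, in $d$ variables, a gradient trajectory contained in a ball of radius $\varrho$ has length at most $C^d\varrho$.

\begin{theorem}\label{theo:upper}
There is an absolute constant $C$ such that, for every symmetric cone,
\[
\Lsl(x(t),y(t))\le\Lopt+1/\Lambda\qquad\text{for all }t\ge\exp(C^d\Lambda^C).
\]
\end{theorem}
\begin{proof}
Suppose the gap exceeds $1/\Lambda$ on $[0,T]$, and let $R=y^2-g(x)$. By convexity and $\inner R{y^2}=\inner{y\circ R}{y}$,
\[
1/\Lambda<\inner{\nabla_xF}{x-x^*}+\inner{R}{y^2-z^*}\le\Lambda^{O(1)}\big(\norm{\nabla\Lsl}+\max\{0,-\sigma_{\min}(R)\}\big).
\]
Also $\int_0^T\norm{\nabla\Lsl}^2dt\le\Lambda^{O(1)}$. So there is $M=\Lambda^{O(1)}$ such that every subinterval of length $M$ contains a time at which $\sigma_{\min}(R)\le-1/M$.

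Put $A(t)=-2L_{R(t)}$ and $b=1/(2dM)$. By the length bound, we can cut $[0,T]$ into at most $C^d\Lambda^{O(1)}$ intervals on each of which $A$ varies by at most $b$. It suffices to show that each such interval $[s,s']$ satisfies
\begin{equation}\label{eq:window}
1+s'\le\Lambda^{O(1)}(1+s).
\end{equation}

We may assume $s'-s\ge M$. Then some value $A_0$ of $A$ on $[s,s']$ has a primitive idempotent $c$ as an eigenvector, with eigenvalue at least $2/M$. As $A_0$ has fewer than $d$ other eigenvalues, there is $a\in(1/M,2/M)$ at distance at least $b$ from its spectrum. Let $S=\operatorname{sign}(A_0-aI)$, and let $w$ solve $\dot w=A(t)w$ with $w(s)=c$. Then
\[
\tfrac12\tfrac d{dt}\inner{Sw}{w}=a\inner{Sw}w+\inner{|A_0-aI|w}{w}+\inner{Sw}{(A-A_0)w}\ge a\inner{Sw}{w},
\]
so $\norm{w(s')}\ge\exp((s'-s)/M)$.

Let $\sigma=\sigma_{\min}(y(s))$. Both $w$ and $y-\sigma w$ solve $\dot w=A(t)w$ and belong to $\K$ at time $s$. By Lemma~\ref{lem:det} and self-duality, $\norm{y(s')}\ge\sigma\norm{w(s')}$. The determinant formula of that lemma and the bound on $\norm y$ give $\sigma\ge\exp(-\Lambda^{O(1)}(1+s))$. Since $\norm{y(s')}\le\Lambda^{O(1)}$, we obtain \eqref{eq:window}.
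\end{proof}

\section{A convex problem with a long curve of almost stationary points}\label{sec:cons}
The next three sections are devoted to the following result.

\begin{theorem}\label{theo:lower}
There are absolute constants $c,C>0$ such that, for all large $n$, there is a strictly feasible, $n^C$-bounded problem \eqref{P1} of dimension at most $Cn$ with $\E=(\Sy^2)^m$ and the following properties. Its coefficients are ratios of integers of size at most $n^C$. If the initial $x$ has norm at most $n$, then
\[
\Lsy(x)>\Lopt+n^{-C}
\]
holds in each of the following cases:
\begin{enumerate}
\item along the flow \eqref{eq:flow} up to time $\exp(c2^n)$, whenever the initial $y$ has all its eigenvalues in $[1/n,n]$;
\item for the first $\exp(c2^n)$ iterates of \eqref{eq:gd} with arbitrary step sizes in $(0,n^{-C}]$, whenever the initial $Y_i$ have all their singular values in $[1/n,n]$.
\end{enumerate}
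\end{theorem}

Thus the iterate $x$ remains inaccurate even if the slack is afterwards replaced by the best possible one.

The construction has three parameters:
\[
\gamma=1/K_0,\qquad \nu=n^{-K_1},\qquad \eps=\nu^{2K_2}.
\]
Here $K_0\ge10$, $K_1$ and $K_2$ are large absolute integers, chosen in this order, and $n$ is then taken large. We write $O^*(B)$ for a quantity of norm at most $n^CB$, where $C$ does not depend on $K_1$ or $K_2$. Hence we may assume that each factor $O^*(1)$ below is at most $\nu^{-1/10}$.

\subsection{Squaring a number with eight cones}
Let $\omega(\phi)=(\cos\phi,\sin\phi,\cos2\phi,\sin2\phi)$. Every trigonometric polynomial of degree at most two is the composition of $\omega$ with a unique affine function on $\R^4$. If $v=\omega(\phi)$, then $(1-v_4)/2=v_2^2$. The next lemma describes this curve by rank-one conditions on matrices $X_i$ and supplies multipliers $G_i$ for them.

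\begin{lemma}\label{lem:gadget}
There are affine maps $X_i,G_i\colon\R^4\to\Sy^2$, $i=1,\dots,8$, with rational coefficients, such that
\begin{equation}\label{eq:biaffine}
\textstyle\sum_i\inner{G_i(v)}{X_i(w)}=\inner vw-2\qquad\text{for all }v,w\in\R^4,
\end{equation}
and such that the following hold at every $v=\omega(\phi)$.
\begin{enumerate}
\item $X_i(v)$ is positive semidefinite of rank one, $\tr X_i(v)\ge1/16$, and $G_i(v)X_i(v)=0$.
\item If $c_i$ is the projector on $\ker X_i(v)$, then $\operatorname{dist}(w,\R\omega'(\phi))=O(\max_i|\inner{c_i}{JX_iw}|)$ for all $w\in\R^4$.
\item $\tr G_i(v)\ge300\sin^2\phi\pm500\sin\phi-22$, with a sign that depends only on $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=(\cos\frac\phi2,\sin\frac\phi2)^\top$ and $b=(-\sin\frac\phi2,\cos\frac\phi2)^\top$. For $j=0,1,2,3$ put
\[
D_\pm=\begin{pmatrix}3&\mp1\\ \mp1&3\end{pmatrix},\qquad
q_j=2+\cos(\phi-\tfrac{j\pi}2),\qquad
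p_{j\pm}=-\tfrac38-\cos(\phi-\tfrac{j\pi}2)\pm50\sin\phi .
\]
For $i=(j,\pm)$ define
\[
X_i(\omega(\phi))=q_j\,D_\pm^{-1}aa^\top D_\pm^{-1},\qquad G_i(\omega(\phi))=p_{j\pm}\,D_\pm bb^\top D_\pm .
\]
All entries are trigonometric polynomials of degree at most two with rational coefficients, so this defines the affine maps. Item $(i)$ holds because $q_j\ge1$, $\norm{D_\pm}_{\rm op}=4$ and $b^\top a=0$.

For $v=\omega(\phi)$, $w=\omega(\psi)$ and $\Delta=\psi-\phi$, the left side of \eqref{eq:biaffine} is
\[
\sin^2\tfrac\Delta2\,\sum_{j,\pm}p_{j\pm}(\phi)q_j(\psi)=-\sin^2\tfrac\Delta2\,(6+4\cos\Delta)=\cos\Delta+\cos2\Delta-2 .
\]
This equals the right side. Both sides are affine in each argument, so \eqref{eq:biaffine} holds everywhere.

The affine function $\inner{c_i}{X_i(\cdot)}$ corresponds to a positive multiple of $\psi\mapsto q_j(\psi)\sin^2\frac{\psi-\phi}2$. These functions span a space of dimension three and vanish at $v$, so their linear parts also span a space of dimension three. The linear parts annihilate $\omega'(\phi)$, because the zero at $\psi=\phi$ is double. Item $(ii)$ follows by compactness in $\phi$.

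Finally, $\tr G_i(v)=p_{j\pm}(10\pm6\sin\phi)$ and $\frac{11}8\cdot16=22$, which gives $(iii)$.
\end{proof}

The terms $\pm50\sin\phi$ cancel in \eqref{eq:biaffine}, but they contribute $300\sin^2\phi$ to \emph{every} trace. This is where the curvature of the cone is used.

\subsection{A long curve defined by quadratic equations}
For $\theta\in[0,2^n]$ and $0\le k\le n$, let $\theta_k=2^{k-n}\theta$ and
\[
u_k=\exp(\mathrm i\theta_k),\qquad r_k=(1-\gamma\sin\theta_0)^{2^k},\qquad A_k=\prod_{j<k}\frac{1+r_j}2,\qquad B_k=\prod_{j<k}\cos\theta_j .
\]
We identify $\mathbb C$ with $\R^2$ and collect these numbers in a vector $\xi(\theta)\in[-1,1]^{5(n+1)}$. We use the same letters for the coordinates of a general vector $\xi$. Let $\mathcal Q(\xi)=0$ denote the system
\begin{gather}
|u_n|^2=1,\qquad A_0=B_0=1,\qquad u_{k+1}=u_k^2,\qquad r_{k+1}=r_k^2,\nonumber\\
2A_{k+1}=A_k(1+r_k),\qquad B_{k+1}=B_k\operatorname{Re}u_k\qquad(0\le k<n),\nonumber\\
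(1-r_k)B_k=\gamma A_k\operatorname{Im}u_k\qquad(0\le k\le n).\label{eq:link}
\end{gather}
Repeated squaring is unstable near $1$. The equations \eqref{eq:link} with $k\ge1$ are included to remove this instability.

\begin{lemma}\label{lem:curve}
We have $\mathcal Q(\xi(\theta))=0$, and all coordinates of $\xi'$ and $\xi''$ are $O(1)$. Moreover, for every vector $w$,
\[
\operatorname{dist}(w,\R\xi'(\theta))=O^*(\norm{J\mathcal Q(\xi(\theta))w}).
\]
\end{lemma}
\begin{proof}
The identities $1-r_k=2^k\gamma A_k\sin\theta_0$ and $\sin\theta_k=2^kB_k\sin\theta_0$ give \eqref{eq:link}. The other equations are clear. The first two derivatives of $u_k$ and $r_k$ are $O(2^{k-n})$. These bounds have a bounded sum, so the first two derivatives of the products $A_k$ and $B_k$ are $O(1)$.

Suppose $\norm{J\mathcal Q\,w}\le1$, and write $\delta u_k,\delta r_k,\delta A_k,\delta B_k$ for the components of $w$. After subtracting a multiple of $\xi'$, we may assume that $\delta u_n$ is a real multiple of $u_n$. Then $|\delta u_n|\le1$ and $2|\delta u_k|\le|\delta u_{k+1}|+1$, so $|\delta u_k|\le1$ for all $k$. It follows that $\delta B_k=O(n)$. We also have $|\delta A_0|\le 1$ and
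\begin{equation}\label{eq:dA}
|\delta A_{k+1}|\le|\delta A_k|+\tfrac12|\delta r_k|+1 .
\end{equation}

Let $j$ be the last index with $\theta_j\le1$. For $k\le j$ we have $B_k\ge\sin1>1/2$, so \eqref{eq:link} gives $|\delta r_k|\le2\theta_k|\delta A_k|+O(n)$. Since $\sum_{k\le j}\theta_k\le2$, this and \eqref{eq:dA} show that $\delta A_k$ and $\delta r_k$ are $O(n^2)$ for $k\le j$.

If $j<n$, then $\theta_j>1/2$ and $r_j\le\exp(-\gamma/4)$. So only a bounded number of the factors $2r_k$ with $k\ge j$ exceed $1$. The inequality $|\delta r_{k+1}|\le2r_k|\delta r_k|+1$ now gives $\delta r_k=O(n^2)$ for all $k$, and \eqref{eq:dA} gives $\delta A_k=O(n^3)$.
\end{proof}

We write $r(\theta)$ for the coordinate $r_n$ of $\xi(\theta)$, and we put $\kappa=-r'/r$. Then
\begin{equation}\label{eq:kappa}
r(0)=1,\qquad \kappa=\frac{\gamma\cos\theta_0}{1-\gamma\sin\theta_0}\in[\gamma/2,2\gamma],\qquad|\kappa'|\le3\cdot2^{-n}\kappa .
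\end{equation}

\subsection{The problem}
We first express $\mathcal Q$ through squares of quantities that all oscillate like $\frac12\cos\theta$. Let $s_1(\xi)=\frac12\operatorname{Re}u_n$. For each product $\xi_j\xi_k$ that occurs in $\mathcal Q$, use
\[
4\xi_j\xi_k=(\xi_j+\xi_k)^2-(\xi_j-\xi_k)^2,\qquad 2a^2=(s_1+a)^2+(s_1-a)^2-2s_1^2
\]
with $a=(\xi_j\pm\xi_k)/200$. This gives linear forms $s_1,\dots,s_{m'}$, with $m'=O(n)$, and an affine map $\mathcal A$ such that
\[
\mathcal Q(\xi)=\mathcal A(\xi,s_1(\xi)^2,\dots,s_{m'}(\xi)^2),\qquad |s_l(\xi(\theta))-\tfrac12\cos\theta|\le1/100 .
\]
We include in the list the form $s_1+\xi_j/100$ for every $j$. Put $\phi_l(\theta)=\arcsin s_l(\xi(\theta))$.

The variable is $x=(\bar x,\mu)$, where $\mu\in\R$ and $\bar x=(\xi,v^1,\dots,v^{m'},\zeta)$ with $v^l\in\R^4$ and $\zeta\in\mathbb C$. Applying Lemma~\ref{lem:gadget} to each $v^l$ gives $m=8m'$ pairs $X_i,G_i$, which we regard as affine functions of $x$. Let $h$ be the affine map with the components
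\[
v^l_2-s_l(\xi)\quad(1\le l\le m'),\qquad \mathcal A\big(\xi,\tfrac12(1-v^1_4),\dots,\tfrac12(1-v^{m'}_4)\big),\qquad \zeta-nu_n .
\]
It vanishes on the curve
\[
\bar\Gamma(\theta)=\big(\xi(\theta),\ \omega(\phi_1(\theta)),\dots,\omega(\phi_{m'}(\theta)),\ n\exp(\mathrm i\theta)\big).
\]
Let $N_i$ be the projector on $\ker X_i(\bar\Gamma(1))$, with its entries rounded to multiples of $\nu^6$. Define
\[
\ell(\bar x)=\frac1{m+1}\sum_i\inner{N_i}{X_i},\qquad \beta=\mu+\ell(\bar x),\qquad P=\frac12\sum_l(\norm{v^l}^2-2),
\]
and $\Gamma=(\bar\Gamma,-\ell(\bar\Gamma))$. Then $h$, $\beta$ and $P$ vanish on $\Gamma$, and
\begin{equation}\label{eq:speed}
\norm{\Gamma'}^2=n^2+O(n),\qquad\Gamma''=O^*(1).
\end{equation}
The role of $\zeta$ is to make $\norm{\Gamma'}$ nearly constant. The role of $\mu$ is to push the slack close to rank one at the start.

The data of the problem are
\begin{align*}
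g_i&=X_i-\beta N_i-\nu G_i\qquad(1\le i\le m),\\
f&=\tfrac12\norm h^2+\tfrac12\beta^2+\nu P-\nu\beta\sum_i\inner{G_i}{N_i}-\tfrac12\nu^2\sum_i\norm{G_i}^2+\tfrac12\nu^2r_n^2 .
\end{align*}
They will be translated and rescaled in Section~\ref{sec:lower}. Expanding the squares gives
\begin{equation}\label{eq:F}
F(x,Z)=\tfrac12\norm h^2+\tfrac12\beta^2+\tfrac12\sum_i\norm{X_i-\beta N_i-Z_i}^2+\nu\Big(P+\sum_i\inner{G_i}{Z_i-X_i}\Big)+\tfrac12\nu^2r_n^2 .
\end{equation}
If each slack $Z_i$ stays close to $\Pi(g_i(x))$, then $x$ is driven by the nonconvex function
\[
\Phi(x)=f(x)+\tfrac12\sum_i\sigma_2(g_i(x))^2,\qquad\text{for which}\quad \nabla\Phi(x)=\nabla_xF(x,\Pi(g(x))).
\]
Here $\Pi$ acts blockwise. Let $\Phi_0=\Phi-\frac12\nu^2r_n^2$.

\begin{proposition}\label{prop:static}
The following statements hold.
\begin{enumerate}
\item $\nabla^2f\succeq\nu^2I$, the problem is strictly feasible, and $\Lopt\le-\nu/10$.
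\item If $\bar x$ is within distance $\nu$ of the curve $\bar\Gamma$, then $f(x)\ge-\nu/20$.
\item $\nabla\Phi_0(\Gamma(\theta))=0$. The Hessian $H=\nabla^2\Phi_0(\Gamma(\theta))$ satisfies $H\Gamma'=0$ and $\inner{Hw}w\ge b\norm w^2$ for $w\perp\Gamma'$, where $b\in(0,1]$ and $1/b=O^*(1)$. Within distance $\nu$ of $\Gamma$, all $g_i$ lie in $\Omega$, and the second and third derivatives of $\Phi_0$ are $O^*(1)$.
\item $\sigma_2(g_i(\Gamma(\theta)))\le-\nu\psi_i(\theta)$, where $\psi_i(\theta)=75\cos^2\theta\pm250\cos\theta-30$.
\item At $x=(\bar\Gamma(1),\mu)$ with $0\le\mu\le\nu^{-2}$, we have $\sigma_1(g_i)\ge1/17$, $\sigma_2(g_i)=-\mu+O(\nu)$ and $\nabla\Phi=(0,(m+1)\mu)+O(\nu^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Let $w_v$ be the part of a vector $w$ that corresponds to $v^1,\dots,v^{m'}$. The $G_i$ depend only on these variables, so Young's inequality gives
\[
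\inner{\nabla^2f\,w}w\ge\norm{Jh\,w}^2+\tfrac12(J\beta\,w)^2+(\nu-O^*(\nu^2))\norm{w_v}^2 .
\]
The forms $s_l$ determine $\xi$, so $\norm w=O^*(\norm{Jh\,w}+|J\beta\,w|+\norm{w_v})$. This proves the first claim. The matrix $X_i(0)$ is the mean of $X_i(\omega(\phi))$ and is positive definite. So any point with $\beta=0$ and all $v^l=0$ is strictly feasible.

At the midpoint of $\Gamma(0)$ and $\Gamma(\pi)$ we have $h=0$, $\beta=0$ and $X_i\succeq0$. We also have $P\le-1/8$, since $v^1_2$ differs by $1$ at the two endpoints. Taking $Z_i=X_i$ in \eqref{eq:F} gives $\Lopt\le-\nu/8+\nu^2/2$.

$(ii)$ Minimizing over $\beta$ gives $f\ge\nu P-O^*(\nu^2)$, and $P=O^*(\nu)$.

$(iii)$ and $(iv)$ On $\Gamma$, Lemma~\ref{lem:gadget}$(i)$ gives $\Pi(g_i)=X_i$ and $\sigma_2(g_i)=-\nu\tr G_i$. Item $(iv)$ follows from Lemma~\ref{lem:gadget}$(iii)$ and $|\sin\phi_l-\frac12\cos\theta|\le1/100$. The last sentence of $(iii)$ also follows, since near $\Gamma$ the $g_i$ stay in a fixed compact subset of $\Omega$.

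By \eqref{eq:biaffine}, $\sum_iJX_i^*G_i=\nabla P$. Hence the $x$-gradient of the bracket in \eqref{eq:F} vanishes whenever $Z_i=X_i$ for all $i$. This gives $\nabla\Phi_0(\Gamma)=0$, and differentiating in $\theta$ gives $H\Gamma'=0$.

Now delete from $f$ and $g_i$ the terms with a factor $\nu$, keeping the $N_i$ fixed. This changes $H$ by $O^*(\nu)$ and turns its quadratic form into
\[
\norm{Jh\,w}^2+(J\beta\,w)^2+\sum_i\inner{c_i}{JX_iw-(J\beta\,w)N_i}^2,
\]
where $c_i$ is the projector on $\ker X_i(\Gamma(\theta))$. It suffices to show that $\operatorname{dist}(w,\R\Gamma')=O^*(1)$ when this form is at most $1$. By Lemma~\ref{lem:gadget}$(ii)$, the $v^l$-part of $w$ is $w^l=t_l\omega'(\phi_l)+O(1)$ for some $t_l$. Therefore
\[
-\tfrac12w^l_4=2\sin\phi_l\;w^l_2+O(1)=2s_l(\xi)\,s_l(w_\xi)+O(1).
\]
The $\mathcal A$-components of $Jh\,w$ then give $J\mathcal Q\,w_\xi=O^*(1)$. By Lemma~\ref{lem:curve}, after subtracting a multiple of $\Gamma'$ we have $w_\xi=O^*(1)$. Then $w_2^l=O^*(1)$, and $t_l=O^*(1)$ because $\cos\phi_l\ge1/2$. The $\zeta$- and $\mu$-parts are $O^*(1)$ by the bounds on $Jh\,w$ and $J\beta\,w$.

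$(v)$ Suppose first that the $N_i$ are not rounded. Then $\beta=\mu$ and $g_i=X_i-(\mu+\nu\tr G_i)N_i$, so $\Pi(g_i)=X_i$. By \eqref{eq:F},
\[
\nabla\Phi_0=(m+1)\mu\,(\nabla\beta-\nabla\ell)=(0,(m+1)\mu).
\]
Rounding changes $g_i$, $\Pi(g_i)$ and this gradient by $O^*(\nu^4)$. The term $\frac12\nu^2r_n^2$ adds a vector of norm at most $\nu^2$.
\end{proof}

\section{The motion along the curve}\label{sec:dyn}
We study $x$ and the slack separately, and then combine the estimates. Let $x^0$ be the point $(\bar\Gamma(1),\nu^{-2})$ with its coordinates rounded to multiples of $\nu^6$, and let
\[
T_n=\exp(\gamma2^{n-1}).
\]
All curves below are continuous and piecewise continuously differentiable.

\subsection{The variable $x$}
\begin{proposition}\label{prop:x}
Let $T\le T_n$, and let $x$ satisfy $\dot x=-\nabla\Phi(x)+\delta(t)$ on $[0,T]$. Suppose that $\norm{x(0)-x^0}\le\nu^3$ and
\begin{equation}\label{eq:err}
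\int_0^{\min\{1,T\}}\norm\delta\,dt\le\nu^3,\qquad\norm{\delta(t)}\le\frac{\nu^3}{1+t}\quad\text{for }t\ge1 .
\end{equation}
Then, for all $t\le T$ and all $i$,
\begin{enumerate}[label=({\it\alph*})]
\item $\norm x\le2\nu^{-2}$, $g_i(x)\in\Omega$ and $f(x)\ge-\nu/20$;
\item $\norm{\nabla\Phi(x)}\le\nu^{-3}/(1+t)$;
\item $\int_0^t\sigma_2(g_i(x(s)))\,ds\le-\nu t$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the interval $[0,1]$.} Let $\hat x(t)=(\bar\Gamma(1),\nu^{-2}\exp(-(m+1)t))$. By Proposition~\ref{prop:static}$(v)$, it solves the gradient flow of $\Phi$ up to an error $O(\nu^2)$. Within distance $\nu$ of $\hat x(t)$ we have $g_i\in\Omega$ and $\sigma_2(g_i)\le O^*(\nu)$. So \eqref{eq:hess} and the convexity of $f$ give $\nabla^2\Phi\succeq-I$ there. Hence
\[
\tfrac d{dt}\norm{x-\hat x}\le\norm{x-\hat x}+O(\nu^2)+\norm\delta,
\]
and $\norm{x-\hat x}=O(\nu^2)$ for $t\le1$. This gives $(a)$ and $(b)$ on $[0,1]$. Since $\int_0^t\exp(-(m+1)s)\,ds\ge t/(2m+2)$ for $t\le1$, it also gives
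\begin{equation}\label{eq:credit}
\int_0^t\sigma_2(g_i(x))\,ds\le-\nu^{-3/2}t\qquad(t\le1).
\end{equation}
Finally, $m\ge n$ and $n$ is large, so $\norm{x(1)-\Gamma(1)}=O(\nu^2)$.

\emph{Step 2: following the curve.} For $t\ge1$ write $x=\Gamma(\theta)+w$ with $w\perp\Gamma'(\theta)$. At $t=1$ we take $\theta=1+O(\nu^2)$ and $w=O(\nu^2)$, and we continue $\theta$ by the implicit function theorem. Put $r=r(\theta)$. We claim that
\begin{equation}\label{eq:boot}
\tfrac12<\theta<2^n,\qquad\norm w<\nu^{3/2}r,\qquad r^{-2}<2(1+t)
\end{equation}
on $[1,T]$. This is true at $t=1$. While it holds, we have $\norm\delta\le2\nu^3r^2$ and
\[
\nabla\Phi(x)=Hw+O^*(\norm w^2)+\nu^2(r+\inner{\mathbf e}w)\,\mathbf e,
\]
where $\mathbf e$ is the unit vector of the coordinate $r_n$. Since $H\Gamma'=0$ and $\inner{\mathbf e}{\Gamma'}=-\kappa r$,
\begin{equation}\label{eq:tang}
\inner{\nabla\Phi(x)}{\Gamma'}=-\nu^2\kappa r^2(1+O^*(\nu)).
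\end{equation}
Differentiating $\inner w{\Gamma'}=0$ and using \eqref{eq:speed}, we get
\begin{equation}\label{eq:thetadot}
\dot\theta=\frac{\inner{\dot x}{\Gamma'}}{\norm{\Gamma'}^2-\inner w{\Gamma''}}=\frac{\nu^2\kappa r^2}{n^2}(1+O(1/n)),\qquad
\frac d{dt}r^{-2}=\frac{2\nu^2\kappa^2}{n^2}(1+O(1/n)).
\end{equation}
Thus $\theta$ increases and, by \eqref{eq:kappa}, $\exp(\gamma\theta)\le r^{-2}\le1+t$. As $t\le T_n$, the first and third conditions in \eqref{eq:boot} cannot be the first to fail. For the second condition,
\[
\tfrac12\tfrac d{dt}\norm w^2=\inner w{\dot x}\le-\tfrac b2\norm w^2+2\nu^2r\norm w .
\]
If $\norm w=\nu^{3/2}r$, then $\frac d{dt}\log\norm w\le-b/4$, whereas $\frac d{dt}\log r\ge-\nu^2$. So this value is never reached, and \eqref{eq:boot} is proved. Item $(a)$ now follows from Proposition~\ref{prop:static}$(ii)$ and $(iii)$.

\emph{Step 3: the size of the gradient.} By \eqref{eq:thetadot}, $\nu^2r^2=O^*(1/(1+t))$. Let $q=\nabla\Phi(x)$, and let $a$ be the norm of its component along $\Gamma'$. By \eqref{eq:tang}, $a=O^*(1/(1+t))$. We have $\dot q=(H+O^*(\nu^{3/2}))(-q+\delta)$ and $\inner{Hq}q\ge b(\norm q^2-a^2)$. Since $a\le\norm q$,
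\[
\tfrac d{dt}\norm q\le-\tfrac b2\norm q+O^*(1/(1+t)).
\]
Lemma~\ref{lem:gron} gives $q=O^*(1/(1+t))$ for $t\ge1$, which proves $(b)$.

\emph{Step 4: averaging.} The function $\psi_i$ has mean $15/2$. Let $\Psi$ be the primitive of $\psi_i-15/2$ with $\Psi(0)=0$, so that $|\Psi|\le300$. Put $\tau(\theta)=n^2/(\nu^2\kappa r^2)$. By \eqref{eq:kappa} and \eqref{eq:thetadot}, we have $|\tau'|\le5\gamma\tau$ and $\tau\dot\theta=1+O(1/n)$. Hence $|\frac d{dt}\tau|\le6\gamma$ and
\[
\big|\tfrac d{dt}(\tau\Psi)-(\psi_i-\tfrac{15}2)\big|\le1800\gamma+O(1/n).
\]
We integrate and use $\tau(\theta(t))\le O^*(\nu^{-2})+6\gamma(t-1)$. For $\gamma\le1/3600$ this gives
\[
\int_1^t\psi_i(\theta)\,ds\ge6(t-1)-O^*(\nu^{-2}).
\]
By Proposition~\ref{prop:static}$(iv)$ and \eqref{eq:boot}, $\sigma_2(g_i(x))\le-\nu\psi_i(\theta)+O^*(\nu^{3/2})$. Together with \eqref{eq:credit}, we obtain
\[
\int_0^t\sigma_2(g_i(x))\,ds\le-\nu^{-3/2}-5\nu(t-1)+O^*(\nu^{-1})\le-\nu t. \qedhere
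\]
\end{proof}

\subsection{The slack variables}
The next lemma treats one block. The case $k=2$ is the Jordan square, with $U=y$. The case $k=1$ is the factorization, with $U=YY^\top$. The lemma allows $\sigma_2(g)$ to be positive on long intervals, where $\Pi(g)$ is \emph{not} the projection of $g$ on the cone.

\begin{lemma}\label{lem:slack}
There is an absolute constant $K$ with the following property. Let $M\ge2$, $0<\eps\le M^{-K}$ and $k\in\{1,2\}$. Let $g\colon[0,T]\to\Sy^2$ have eigenvalues $\sigma_1,\sigma_2$ and satisfy
\[
\norm g\le M,\qquad\min\{\sigma_1,\sigma_1-\sigma_2\}\ge\frac1M,\qquad\norm{\dot g}\le\frac M{1+t},\qquad\int_0^t\sigma_2\,ds\le-\frac tM .
\]
Let $U(0)$ have its eigenvalues in $[1/M,M]$, put $Z=U^k$, and suppose that for some $E(t)\in\Sy^2$,
\begin{equation}\label{eq:U}
\eps\dot U=\tfrac4k\,U\circ(g-Z+E),\qquad\norm E\le\eps,\qquad\norm{EU}\le\frac\eps{1+t}.
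\end{equation}
Then $Z\succ0$ and $\sigma_1(Z)\le\max\{\sigma_1(Z(0)),1+\sup\norm g\}$. Moreover,
\[
\norm{Z-\Pi(g)}+\norm{(Z-g)Z^{1/2}}\le\frac{\sqrt\eps}{1+t}\qquad\text{for }\sqrt\eps\le t\le T .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:det} gives $U\succ0$. The largest eigenvalue of $Z$ decreases whenever it exceeds $1+\norm g$. These two facts use only \eqref{eq:U}. Below, $O_M(B)$ denotes a quantity of norm at most $M^{O(1)}B$. We may assume $T\ge\sqrt\eps$, and we put $t_0=\sqrt\eps/2$. The integral condition implies $\sigma_2(0)\le-1/M$.

On $[0,t_0]$ we use a basis in which $g(0)$ is diagonal. Then
\begin{equation}\label{eq:diag}
\tfrac{k\eps}4\dot U_{jj}=\sigma_j(0)U_{jj}-(U^{k+1})_{jj}+O_M(\sqrt\eps)\tr U .
\end{equation}
By the Cayley--Hamilton theorem, $U^{k+1}=aU-a'I$ for scalars $a$ and $a'>0$. Whenever $U_{11}/U_{22}=M^{-2}$, we therefore have
\[
\tfrac{k\eps}4\tfrac d{dt}\log\frac{U_{11}}{U_{22}}=\sigma_1(0)-\sigma_2(0)+a'\Big(\frac1{U_{11}}-\frac1{U_{22}}\Big)+O_M(\sqrt\eps)>0 .
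\]
So $\tr U\le2M^2U_{11}$ on $[0,t_0]$. Since $(U^{k+1})_{11}\le(\tr U)^kU_{11}$, the entry $U_{11}$ increases whenever $(2M^2U_{11})^k\le1/(2M)$. Thus $1/U_{11}=O_M(1)$. For $j=2$, \eqref{eq:diag} gives $U_{22}(t_0)=O_M(\sqrt\eps)$.

Let $z_1\ge z_2$ be the eigenvalues of $Z$, and let $\chi$ be the angle from the leading eigenvector of $g$ to that of $Z$. We have shown that $1/z_1=O_M(1)$ and $z_2+\chi^2=O_M(\sqrt\eps)$ at time $t_0$. Put $\Delta=\sigma_1-\sigma_2$. In the moving eigenbasis of $Z$, equation \eqref{eq:U} reads
\begin{align*}
\eps\dot z_1&=4z_1(\sigma_1-\Delta\sin^2\chi-z_1+E_{11}),\\
\eps\dot z_2&=4z_2(\sigma_2+\Delta\sin^2\chi-z_2+E_{22}),\\
\eps\dot\chi&=\eta\,(-\tfrac12\Delta\sin2\chi+E_{12})+O_M\Big(\frac\eps{1+t}\Big),\qquad \eta=\frac2k\,\frac{z_1^{1/k}+z_2^{1/k}}{z_1^{1/k}-z_2^{1/k}} .
\end{align*}
The last error term comes from the rotation of the eigenvectors of $g$.

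Consider the conditions $z_1>\frac12\min\{z_1(t_0),1/M\}$, $z_2<\eps^{1/4}$ and $|\chi|<\eps^{1/8}$, which hold at $t_0$. While they hold, $1\le\eta\le3$, and $E_{11},E_{12}=O_M(\eps/(1+t))$ by the bound on $EU$. The first and third equations show that $z_1$ and $\chi$ cannot reach their limits. For $z_2$, note that
\[
\int_{t_0}^t\sigma_2\,ds\le-\frac{t-t_0}{2M}.
\]
Indeed, $\sigma_2\le-1/(2M)$ up to time $1/(2M^2)$, and for later $t$ the integral is at most $-t/M+Mt_0\le-t/(2M)$. The second equation now gives
\[
z_2(t)\le z_2(t_0)\exp\Big(-\frac{t-t_0}{M\eps}\Big).
\]
So the three conditions hold on $[t_0,T]$.

Lemma~\ref{lem:gron}, applied to $|\chi|$ with rate $M^{-O(1)}/\eps$, gives $\chi=O_M(\eps/(1+t))$ for $t\ge\frac34\sqrt\eps$. Applying it to $|z_1-\sigma_1|$ from that time on gives $z_1-\sigma_1=O_M(\eps/(1+t))$ for $t\ge\sqrt\eps$. The same bound holds for $\sqrt{z_2}$. The quantity to be estimated is $O_M(|\chi|+|z_1-\sigma_1|+\sqrt{z_2})$, so the lemma follows.
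\end{proof}

\subsection{The coupled system}
\begin{definition}
Let $k\in\{1,2\}$. A curve $(x,U_1,\dots,U_m)$ on $[0,T]$, with $Z_i=U_i^k$, is an \emph{approximate trajectory} if:
\begin{enumerate}
\item $\norm{x(0)-x^0}\le\nu^3$, and each $U_i(0)$ has its eigenvalues in $[n^{-2},n^2]$;
\item $\norm{\dot x+\nabla_xF(x,Z)}\le\eps/(1+t)$;
\item each $U_i$ satisfies \eqref{eq:U} with $g=g_i(x(t))$ and some $E_i(t)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:coupled}
Along an approximate trajectory with $T\le T_n$, we have $f(x)\ge-\nu/20$ and
\[
\norm x+\norm Z\le\nu^{-3},\qquad\norm{\nabla_xF(x,Z)}+\sum_i\norm{(Z_i-g_i(x))Z_i^{1/2}}\le\frac{\nu^{-4}}{1+t}.
\]
\end{proposition}
\begin{proof}
While every $g_i(x)$ has distinct eigenvalues, the norm of $\delta=\dot x+\nabla\Phi(x)$ is at most the continuous function
\[
\bar\delta(t)=\eps/(1+t)+\norm{Jg}\,\norm{Z-\Pi(g(x))}.
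\]
Let $T'\le T$ be the supremum of the times up to which the eigenvalues are distinct and $\bar\delta$ obeys the bounds \eqref{eq:err}. Proposition~\ref{prop:x} applies up to time $T'$.

By its item $(a)$ and the first assertion of Lemma~\ref{lem:slack}, $g(x)$, $Z$ and $\bar\delta$ are $O^*(\nu^{-2})$. With item $(b)$ and \eqref{eq:err}, this gives $\frac d{dt}g_i(x)=O^*(\nu^{-3}/(1+t))$. By items $(a)$ and $(c)$, all hypotheses of Lemma~\ref{lem:slack} then hold with $M=\nu^{-4}$, if $K_2$ is large. Therefore
\[
\bar\delta=O^*(\nu^{-2})\quad(t\le\sqrt\eps),\qquad\bar\delta=O^*(\sqrt\eps/(1+t))\quad(\sqrt\eps\le t\le T').
\]
These bounds imply \eqref{eq:err} with strict inequalities, and $g_i(x(T'))\in\Omega$. By continuity, $T'=T$. The stated estimates follow from those just obtained.
\end{proof}

\section{Lower bounds on the convergence time}\label{sec:lower}
\subsection{Symmetric cones}
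\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We take the problem of Section~\ref{sec:cons}, written in the variable $\tilde x$ defined by $x=x^0+\sqrt\eps\,\tilde x$. It has dimension $O(n)$ and is $n^{O(1)}$-bounded. Its coefficients are rational, with a common denominator of size $n^{O(1)}$. If $\norm{\tilde x}\le n$, then $\norm{x-x^0}\le\nu^3$. By Proposition~\ref{prop:static}$(i)$, the inequality $f(x)\ge-\nu/20$ implies $\Lsy(x)\ge\Lopt+\nu/20$. In view of Proposition~\ref{prop:coupled}, it remains to show that the two methods produce approximate trajectories.

$(i)$ Let $t$ be $\eps$ times the time of the flow \eqref{eq:flow} in $(\tilde x,y)$. Then
\[
\dot x=-\nabla_xF(x,y^2),\qquad\eps\dot y_i=2\,y_i\circ(g_i(x)-y_i^2).
\]
This is an approximate trajectory with $k=2$ and no errors.

$(ii)$ Let the step sizes be $\alpha_j\le\eps^2$. Assign the time $t_j=\eps(\alpha_0+\dots+\alpha_{j-1})\le j$ to the $j$th iterate, and interpolate $x$ and $Y_i$ linearly. Put $U_i=Z_i=Y_iY_i^\top$ and $R_i=Z_i-g_i(x)$. For $t\in[t_j,t_{j+1}]$ and $\alpha=(t-t_j)/\eps$, we have $\dot x=-\nabla_xF(x(t_j),Z(t_j))$ and
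\[
\eps\dot Y_i=-2R_i(t_j)Y_i(t_j)=-2\tilde R_iY_i(t),\qquad\tilde R_i=R_i(t_j)\big(I-2\alpha R_i(t_j)\big)^{-1}.
\]
The matrix $\tilde R_i$ is symmetric, so $\eps\dot Z_i=-4Z_i\circ\tilde R_i$. This is the equation in \eqref{eq:U} with $k=1$ and $E_i=R_i(t)-\tilde R_i$. Moreover,
\[
E_iY_i(t)=R_i(t)Y_i(t)-R_i(t_j)Y_i(t_j).
\]

Suppose the curve is an approximate trajectory up to $t_j\le T_n$, which is true for $j=0$. By Proposition~\ref{prop:coupled}, $\norm{R_i(t_j)}\le\nu^{-O(1)}$, so the inverse above exists. Since $\norm{R_iY_i}=\norm{R_iZ_i^{1/2}}$, the same proposition shows that $(x,Y)$ moves by at most $\eps^2\nu^{-O(1)}/(1+t_j)$ in the next step. On that step, therefore, $\norm{E_i}\le\eps^2\nu^{-O(1)}$ and
\begin{equation}\label{eq:steperr}
\norm{E_iU_i}+\norm{\dot x+\nabla_xF(x,Z)}\le\eps^2\nu^{-O(1)}/(1+t).
\end{equation}
The exponents $O(1)$ do not depend on $K_2$. So for large $K_2$ the curve is an approximate trajectory up to $t_{j+1}$, and induction completes the proof.
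\end{proof}

Let $T(d,\Lambda)$ be the supremum of the first time at which the flow \eqref{eq:flow}, started at $(0,e)$, satisfies $\Lsl\le\Lopt+1/\Lambda$. The supremum is taken over all symmetric cones and all $\Lambda$-bounded problems \eqref{P1} of dimension at most $d$.

\begin{theorem}\label{theo:main}
There are absolute constants $c,C>0$ such that, for all large $d$ and all $\Lambda$ with $d^C\le\Lambda\le2^d$,
\[
2^{2^{cd}}\le T(d,\Lambda)\le2^{2^{Cd}}.
\]
If only orthants are allowed, the corresponding supremum is at most $\Lambda^C$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{theo:lower}$(i)$, for $n$ proportional to $d$, with Theorem~\ref{theo:upper} and Proposition~\ref{prop:orthant}.
\end{proof}

\subsection{The Burer--Monteiro factorization}
In the method of \cite{BM03} there is no free variable $x$. We can remove it by storing its coordinates in the norms of groups of rows.

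\begin{corollary}\label{cor:bm}
There are absolute constants $c,C>0$ such that, for infinitely many $d$, there is a function $\varphi(W)=\frac12\norm{\mathcal BW-\mathbf b}^2$ on the symmetric $d\times d$ matrices with the following properties. The norms of $\mathcal B$, of $\mathbf b$ and of some minimizer over $W\succeq0$ are at most $d^C$. Gradient descent on $Y\mapsto\varphi(YY^\top)$, with $Y\in\R^{d\times d}$ started at $I$ and step sizes in $(0,d^{-C}]$, satisfies
\[
\varphi(YY^\top)>\min_{W\succeq0}\varphi(W)+d^{-C}
\]
for the first $2^{2^{d^c}}$ iterations. The same holds with probability at least $1-d^{-c}$ if the initial entries of $Y$ are independent $N(0,1/d)$ variables.
\end{corollary}
\begin{proof}
Let $S=4\eps^{-5}$ and $d=2m+pS=n^{O(1)}$, where $p$ is the number of coordinates of $x$. Divide the rows of $Y$ into $m$ pairs $Y_i$ and $p$ groups $Y_{[a]}$ of $S$ rows each. The quantities
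\[
Z_i=Y_iY_i^\top,\qquad\tau_a=\norm{Y_{[a]}}^2/S,\qquad x_a=x_a^0+\eps^{-2}(\tau_a-1)
\]
are affine in $W=YY^\top$. Since $f$ is a strongly convex quadratic, $F(x,Z)$ is a least squares function $\varphi(W)$ plus a constant. The minimizer of $F$ over $\R^p\times\K$ has norm at most $\nu^{-O(1)}$. It therefore corresponds to values $\tau_a\in[1/2,2]$, and it is attained by a block diagonal $W\succeq0$.

A gradient step changes $Y_i$ as in \eqref{eq:gd}, and it multiplies $Y_{[a]}$ by $1-\frac12\alpha\eps^3F_a$, where $F_a=\partial F/\partial x_a$. Thus
\[
x_a\leftarrow x_a-\alpha\eps\,\tau_a\big(1-\tfrac14\alpha\eps^3F_a\big)F_a .
\]
Under the bounds of Proposition~\ref{prop:coupled}, the factor $\tau_a(1-\frac14\alpha\eps^3F_a)$ differs from $1$ by at most $\eps^2\nu^{-O(1)}$. The extra error in $\dot x$ is therefore within the bound \eqref{eq:steperr}. The induction in the proof of Theorem~\ref{theo:lower}$(ii)$ did not use that the $Y_i$ are square, so it applies here.

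It remains to check the initial conditions. For $Y=I$ we have $x=x^0$ and $Z_i=I$. For the random start, $\mathbb E\norm{x-x^0}^2=2p\eps^{-4}/(Sd)\le\eps^6$ and $\mathbb E\norm{Z_i-I}^2=6/d$. By Markov's inequality, the initial conditions of an approximate trajectory hold with probability at least $1-1/n$.
\end{proof}

\subsection{Classical squared slack variables}
Proposition~\ref{prop:orthant} requires $g$ to be affine. With curved convex constraints, the lower bound returns even over an orthant.

\begin{corollary}\label{cor:nlp}
There are absolute constants $c,C>0$ such that the following holds for all large $n$. Let $f$ be the objective of Theorem~\ref{theo:lower}. There are smooth concave functions $\hat g_1,\dots,\hat g_m$, with first and second derivatives bounded by $n^C$, such that gradient descent on
\[
f(x)+\tfrac12\sum_i(\hat g_i(x)-y_i^2)^2,\qquad y\in\R^m,
\]
stays more than $n^{-C}$ above the minimum for $\exp(c2^n)$ iterations. This holds for all step sizes in $(0,n^{-C}]$ and all initial points with $\norm x\le n$ and $|y_i|\le n$.
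\end{corollary}
\begin{proof}
Fix a smooth, even, convex function $\vartheta$ with $\vartheta(s)=|s|$ for $|s|\ge1/50$. Put
\[
\hat g_i=\tfrac12\big(\tr g_i-\vartheta(\sigma_1(g_i)-\sigma_2(g_i))\big).
\]
Since $\sigma_1(g_i)-\sigma_2(g_i)$ is the Euclidean norm of an affine map, $\hat g_i$ is smooth and concave. It equals $\sigma_2(g_i)$ when $g_i$ is near $\Omega$. At the midpoint used in Proposition~\ref{prop:static}$(i)$ we have $\tr g_i\ge1/20$, so $\hat g_i$ and $\sigma_2(g_i)$ are either equal or both positive. Hence the minimum is still at most $-\nu/10$.

Use the scaling, the step bound $\alpha_j\le\eps^2$ and the interpolation of $x$ from the proof of Theorem~\ref{theo:lower}$(ii)$. We show by induction that $\delta=\dot x+\nabla\Phi(x)$ satisfies
\begin{equation}\label{eq:scalar}
\norm{\delta(t)}\le\eps/(1+t)+\nu^{-1}\exp(-\nu t/\eps).
\end{equation}
This bound implies \eqref{eq:err}. Suppose it holds up to $t_j\le T_n$, so that Proposition~\ref{prop:x} applies. Step $l<j$ multiplies $y_i$ by $1+2\alpha_l(\sigma_2(g_i(x(t_l)))-y_i^2)$, which is positive as long as $|y_i|\le n$. By item $(c)$ of that proposition, we get successively for $j'=0,\dots,j$ that
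\[
y_i(t_{j'})^2\le n^2\exp\Big(4\sum_{l<j'}\alpha_l\,\sigma_2(g_i(x(t_l)))\Big)\le n^2\exp(-2\nu t_{j'}/\eps).
\]
Here we used that $\eps$ times the sum is a Riemann sum, which differs from the integral in $(c)$ by at most $\eps t_{j'}$.

On the next step, $\dot x=-\nabla\Phi(x(t_j))+\sum_iy_i(t_j)^2\nabla\hat g_i(x(t_j))$. Hence
\[
\delta=O^*\Big(\norm{x-x(t_j)}+\sum_iy_i(t_j)^2\Big)=O^*\Big(\frac{\eps^3\nu^{-3}}{1+t_j}+\exp(-2\nu t_j/\eps)\Big)
\]
by item $(b)$. This extends \eqref{eq:scalar} to $t_{j+1}$. Item $(a)$ now gives $f(x)\ge-\nu/20$ up to time $T_n$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}
We have determined the order of the worst-case time that gradient flow needs on the squared slack subproblem of a convex quadratic problem. It is polynomial over orthants and doubly exponential over symmetric cones in general. Thus the equivalence of the two augmented Lagrangian methods of \cite{LFF18} at the level of outer iterations does not extend to their inner cost, even when every second order stationary point of the subproblem is a global minimum.

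These are worst-case results in exact arithmetic, and the discrete bounds concern step sizes below an inverse polynomial. The examples rely on extremely small eigenvalues. They do not apply to methods that add noise or follow directions of negative curvature, and they give a reason to use such safeguards. We make no claim about the quasi-Newton method used in the experiments of \cite{LFF18}.

Two questions remain. Theorem~\ref{theo:upper} concerns the flow, and we have not proved a discrete counterpart. Also, our discrete lower bounds do not cover the explicit step $y\leftarrow y-2\alpha\,y\circ(y^2-g(x))$ over a nonpolyhedral cone with affine $g$. Unlike the flow and unlike a small step of \eqref{eq:gd}, this step does not preserve the rank of $y$. It would be interesting to know whether its discretization error is enough to avoid doubly exponential behavior.

\end{document}
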